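# Stationary densities of SGD with piecewise constant updating and $L_2$ regularization: an entropy threshold at typical step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant-step stochastic gradient descent (SGD) with an $L_2$ penalty when the rest of the stochastic gradient takes finitely many values and jumps across hyperplanes with finitely many normals. This covers quantile and VaR estimation, and piecewise linear losses on a finite sample. The data are i.i.d. or regenerative and need not have a density.

We exclude a set of step sizes of Hausdorff dimension zero, which does not depend on the law of the data. For all other contracting step sizes, an ergodic stationary law has a density once every linear projection of the gradient noise carries more conditional entropy than the penalty contracts. Apart from the critical value, this criterion is sharp in dimension one and for samples in general position. For $N\ge d+1$ such observations in $\mathbb R^d$ and contraction factor $r$, the threshold is $Nr^d=1$.

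The proof also extends the theorems of Solomyak and Shmerkin on typical Bernoulli convolutions to Hölder place-dependent probabilities, without a transversality restriction.

## 1 Introduction

This article deals with the regularized stochastic optimization problem
$$\text{minimize}\quad U(\theta):=\mathbb E[f(\theta,X)]+\gamma\|\theta\|_2^2,\qquad \theta\in\mathbb R^d,$$
where $f$ is piecewise linear in $\theta$ and its gradient $G(\theta,x)$ takes finitely many values. Sabanis and Zhang [19] treat quantile and VaR estimation in this form, using stochastic gradient Langevin dynamics (SGLD):
$$\theta_{n+1}=\theta_n-\lambda\big(2\gamma\theta_n+G(\theta_n,X_{n+1})\big)+\sqrt{2\lambda/\beta}\,Z_{n+1}.\tag{1}$$
Here $\lambda$ is the step size and the $Z_n$ are independent standard Gaussians. They prove Wasserstein bounds at fixed $\beta$ under a continuity-in-average condition taken from [5]. Ding, Sabanis and Zhang [7] remove the density assumptions on the data for a portfolio problem, again at finite $\beta$.

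The experiments in [19] use $\beta=10^8$ and $\lambda=10^{-4}$, so the injected noise is small compared with the gradient noise. This points to the limiting recursion
$$\theta_{n+1}=r\theta_n-\lambda G(\theta_n,X_{n+1}),\qquad r:=1-2\gamma\lambda\in(0,1).\tag{2}$$
Every transition of (2) is finitely supported, even for Gaussian data. We ask when its stationary law nevertheless has a density. For the quantile examples of [19], the answer decides whether the stationary law of (1) converges in total variation as $\beta\to\infty$.

Work on SGD as a Markov chain includes densities at finite times [3], invariant measures for separable objectives [21], and the lattice chain of unpenalized quantile estimation [24]. The closest results to ours come from fractal geometry.

If $G$ takes two values with constant probabilities, the stationary law is a Bernoulli convolution. In the unbiased case, Solomyak [23] proved absolute continuity for almost every $r>1/2$. Shmerkin [22], using Hochman's theorem [10], reduced the exceptional set to dimension zero and allowed arbitrary constant probabilities.

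In (2) the probabilities depend on the current state, and the convolution structure is lost. The results known to us for this case, due to Bárány [1] and to Bárány, Simon, Solomyak and Śpiewak [2], require transversality and regular, positive probabilities. For two maps, transversality restricts $r$ to about $(0.5,\,0.668)$.

We obtain an entropy criterion in every dimension, for all $r\in(0,1)$ outside a set of dimension zero. When the jumps of $G$ lie on hyperplanes, the probabilities may be discontinuous and may vanish. The criterion is sharp, except at the critical value, when $d=1$ and for finite samples in general position.

Several ideas in the proof are borrowed.

- Splitting a measure into a factor of full dimension and a factor with Fourier decay is due to Shmerkin [22]. It was applied to random convolutions in [20].
- The entropy growth argument follows Hochman [10, 11], with Gaussian smoothing and conditional variances as in [4, 15]. Linear dependence between near-overlaps is also used in [18].
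- Regeneration for chains with long memory goes back to [16, 6].
- The counting argument for Fourier decay is due to Erdős and Kahane [9, 13].

We add three ingredients. Positive entropy keeps the iterates away from the discontinuities, so it replaces continuity in average. The Erdős–Kahane argument is made uniform over the law of the gradient sequence, which is needed because that law changes with $r$. Finally, an argument with minors reduces the multidimensional problem to the entropies of linear projections.

Section 2 contains the assumptions and results. Section 3 constructs regeneration times, and Section 4 proves absolute continuity. Applications are in Section 5, and two arithmetic lemmas are proved in the Appendix.

We end this section with some notation. Probability spaces are complete. We write $|\cdot|$ for the maximum norm, $B(x,s)$ for its closed balls, and $\lfloor x\rfloor$ for the coordinatewise integer part. Shannon entropy is $H$, the entropy rate of a stationary process $b$ is $h(b)$, and $\operatorname{Ent}(p)=-p\log p-(1-p)\log(1-p)$. The time shift is $T$. Constants $c,C>0$ may change from line to line. Throughout, $\chi:=\log(1/r)$.

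## 2 Main results

A *stationary solution* is a stationary ergodic process $(\theta_n,X_n)_{n\in\mathbb Z}$ satisfying (2), with data in a Euclidean space. Let $\pi$ be the law of $\theta_0$, and put $a_n=G(\theta_{n-1},X_n)$.

**Assumption 1.** The function $G$ is Borel and takes values in a finite set $D\subset\mathbb R^d$.

Iterating (2) then gives
$$\theta_n=-\lambda Y_n,\qquad Y_n:=\sum_{k\ge0}r^ka_{n-k}.$$

**Assumption 2.** There are marks $\tau_n\in\{0,1\}$ such that $(\theta_n,X_n,\tau_n)$ is stationary and ergodic and $\mathbb P(\tau_0=1)>0$. Conditionally on $\tau_0=1$, the sequence $(X_n,\tau_n)_{n\ge1}$ is independent of $(\theta_n,X_n,\tau_n)_{n\le0}$.

**Remark 1.** For i.i.d. data and an ergodic invariant law of the chain (2), take $\tau_n\equiv1$. The assumption also holds when $(\theta_n,X_n)$ is the Markov chain driven by a data kernel bounded below by $s(x)\nu(\cdot)$, with $\mathbb E[s(X_0)]>0$. The marks then come from Nummelin's splitting [17]. Gaussian AR(1) data are an example.

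**Assumption 3.** At least one of the following holds.

(i) There are nonzero vectors $v_1,\dots,v_p$ and Borel functions $c_1,\dots,c_p$ such that, for each $x$, the map $G(\cdot,x)$ is locally constant off the hyperplanes $\{\langle v_i,\theta\rangle=c_i(x)\}$.

(ii) There are $L,\kappa>0$ such that, for every $\varepsilon>0$,
$$\mathbb P\big(G(\cdot,X_1)\text{ is not constant on }B(\theta_0,\varepsilon)\big)\le L\varepsilon^\kappa .$$

Condition (ii) is a form of continuity in average. Condition (i) places no restriction on the law of the data.

Let $P$ range over linear surjections $\mathbb R^d\to\mathbb R^k$, $1\le k\le d$, and define
$$h^-:=\inf_P\frac{H(Pa_1\mid a_0,a_{-1},\dots)}{\operatorname{rank}P},\qquad h^+:=\inf_P\frac{h(Pa)}{\operatorname{rank}P}.$$
Conditioning reduces entropy, so $h^-\le h^+$. In the i.i.d. setting of Remark 1,
$$H(Pa_1\mid a_0,a_{-1},\dots)=\int H\big(PG(\theta,X_1)\big)\,\pi(d\theta).\tag{3}$$

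**Theorem 1.** *There is a set $E\subset(0,1)$ of Hausdorff dimension zero, depending only on $D-D$ and, under Assumption 3(i), on the vectors $v_i$, with the following property. For every stationary solution satisfying Assumptions 1–3:*

*(i) if $r\notin E$ and $h^->\chi$, then $\pi$ is absolutely continuous;*

*(ii) if $h^+<\chi$, then $\pi$ is singular.*

### 2.1 One-dimensional case

When $d=1$ we have $h^-=h^+=h(a)$.

**Corollary 1.** *Let $d=1$, let Assumptions 1–3 hold, and let $r\notin E$. Then $\pi$ is absolutely continuous if $h(a)>\chi$, and singular if $h(a)<\chi$.*

*In particular, fix distinct reals $d_1,\dots,d_N$ and consider the chain that moves from $x$ to $rx+d_i$ with Hölder continuous probability $p_i(x)$. The dichotomy holds for each of its ergodic invariant laws, with $h(a)=-\int\sum_ip_i\log p_i\,d\pi$. The set $E$ does not depend on the $p_i$.*

### 2.2 Finite samples

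We call $N$ vectors in $\mathbb R^d$ *in general position* if every linear map of rank $k\ge1$ takes at least $N-(d-k)$ distinct values on them.

Lebesgue-almost every configuration has this property. Indeed, a failure gives a forest on the $N$ points with $d-k+1\le d$ edges whose edge vectors lie in a space of dimension $d-k$. For almost every configuration, the edge vectors of such a forest are linearly independent.

**Corollary 2.** *Let the data be i.i.d. and uniform on $\{1,\dots,N\}$, let Assumptions 1 and 3(i) hold, and let $r\notin E$.*

*(i) Suppose that $N\ge d+1$ and that $G(\theta,1),\dots,G(\theta,N)$ are in general position for every $\theta$. Then (2) has an ergodic invariant law. Every such law is absolutely continuous if $Nr^d>1$, and singular if $Nr^d<1$.*

*(ii) Fix $\gamma>0$. Suppose that $\mathbb E[G(\theta,X_1)]$ is a subgradient of the convex function $\mathbb E[f(\theta,X_1)]$, and that $\operatorname{Cov}G(\theta,X_1)$ is positive definite near the minimizer of $U$. Then, for all sufficiently small $\lambda$ with $r\notin E$, an ergodic invariant law exists and every such law is absolutely continuous.*

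Existence needs proof here, because the chain need not be Feller.

**Remark 2.** An exceptional set cannot be avoided: the unbiased Bernoulli convolution is singular when $1/r$ is the golden ratio [8]. Our set $E$ is not explicit, and we give no bound on the density. The critical value is left open, as is the range $h^-\le\chi\le h^+$ when these two numbers differ.

## 3 Proofs of the main results: regeneration

### 3.1 Further notation and the exceptional set

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $\mathcal F_n$ be families of at most $C^n$ real polynomials, whose union is uniformly bounded on compact subsets of the unit disc. Suppose there are $c,m>0$ such that each member has a coefficient of index below $m$ and modulus at least $c$. Then the set*
$$\Big\{r\in(0,1):\ \liminf_n\tfrac1n\log\min_{f\in\mathcal F_n}|f(r)|=-\infty\Big\}$$
*has Hausdorff dimension zero.*

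Call $S\subset\{0,1,2,\dots\}$ *well spread* if the upper density of
$$\{j:\ \#(S\cap[jM,(j+1)M))\le1\}$$
tends to zero as $M\to\infty$.

**Lemma 2.** *There is a set $E_0$ of Hausdorff dimension zero such that, for every $r\in(0,1)\setminus E_0$ and every well spread $S$, there are $C,\sigma>0$ with*
$$\prod_{k\in S}|\cos(\pi ur^k)|\le C|u|^{-\sigma},\qquad u\ne0.$$

The nonnegative part of a stationary ergodic set of positive density is almost surely well spread. To see this, note that a window of length $M$ with at most one point contains at least $M/2$ such windows of length $\lfloor M/2\rfloor$. The density in question is therefore at most $2\,\mathbb P(\#(S\cap[0,\lfloor M/2\rfloor))\le1)$.

Let $\mathcal Q_n$ be the set of $\mathbb R^d$-valued polynomials in $t$ of degree below $n$ with coefficients in $D-D$. Consider all minors of matrices having at most $d$ columns from $\mathcal Q_n$, together with the polynomials $\langle v_i,Q\rangle$, $Q\in\mathcal Q_n$. For fixed $m$, those not divisible by $t^m$ satisfy Lemma 1, since their first $m$ coefficients lie in a fixed finite set.

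We define $E$ as the union of $E_0$ and of the resulting exceptional sets over all $m\ge1$.

### 3.2 Preliminary estimates

We use the following result.

**Theorem** (Jordan and Rapaport [12]). *Let $b$ be a stationary ergodic process with values in a finite subset of $\mathbb R$. Suppose that, for some $c>0$ and infinitely many $n$, distinct words $w$ of length $n$ over this set give sums $\sum_{k<n}r^kw_k$ at distance at least $c^n$. Then the law of $\sum_{k\ge0}r^kb_{-k}$ is exact dimensional, with dimension $\min\{1,h(b)/\chi\}$.*

For $r\notin E$ it applies to $b_n=\langle v_i,a_n\rangle$, and $h(b)\ge h^-$.

**Lemma 3.** *Let $r\notin E$ and $h^->0$. Fix $i$, and put $b_n=\langle v_i,a_n\rangle$ and $y_n=\langle v_i,Y_n\rangle$. There are events $A_n\in\sigma(b_1,\dots,b_n)$ that almost surely occur for all large $n$ and satisfy*
$$\sup_x\mathbb P\big(A_n,\ |y_n-x|\le r^n\big)\le Ce^{-cn}.$$

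*Proof.* First, $y_0$ is not a function of $(b_j)_{j\ge1}$. Indeed, the mutual information between $(b_{-n+1},\dots,b_0)$ and $(b_j)_{j\ge1}$ equals $H(b_1,\dots,b_n)-nh(b)=o(n)$. Those $n$ digits determine $\lfloor y_0/r^n\rfloor$ up to boundedly many choices. If $y_0$ were a function of the future, we would get $H(\lfloor y_0/r^n\rfloor)=o(n)$. This contradicts the positive dimension of its law.

Let $B$ bound $|y_0|$, and put $y_t^{m}=\sum_{k<m}r^kb_{t-k}$. For $0\le j\le\infty$ define
$$F_j=-\log\sup_x\mathbb P\big(|y_0^{m}-x|\le(B+1)r^m\ \big|\ b_1,\dots,b_j\big).$$
The supremum runs over finitely many events. Hence $0\le F_j\le m\log\#D$, and $F_j\to F_\infty$ almost surely. By the first paragraph, we can fix $m$ with $\mathbb E[F_\infty]>0$.

Birkhoff's theorem, applied to $\inf_{j\ge J}F_j$ with $J$ large, gives $c_0>0$ such that
$$A_n=\Big\{\sum_{t=m}^nF_{n-t}\circ T^t\ge c_0n\Big\}$$
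almost surely occurs for all large $n$.

Fix $x$, and set $x_t=r^{t-n}\big(x-\sum_{k<n-t}r^kb_{n-k}\big)$. This is a function of $b_{t+1},\dots,b_n$. If $|y_n-x|\le r^n$, then every event
$$C_t=\{|y^m_t-x_t|\le(B+1)r^m\},\qquad m\le t\le n,$$
occurs. Restrict $t$ to one residue class modulo $m$, and integrate out the digits starting from the earliest. This gives
$$\mathbb E\Big[\prod_t\mathbf 1_{C_t}\exp(F_{n-t}\circ T^t)\Big]\le1.$$
On $A_n$, some residue class contributes at least $c_0n/m$ to the sum. Markov's inequality gives the bound $me^{-c_0n/m}$. ∎

**Lemma 4.** *Let Assumptions 1–3 hold, with $r\notin E$ and $h^->0$. Almost surely there is $\varepsilon>0$ such that*
$$G(\cdot,X_{k+1})\text{ is constant on }B(\theta_k,\varepsilon r^k)\text{ for all }k\ge0.\tag{4}$$

*Proof.* Under Assumption 3(ii), the probability that (4) fails is at most $C\varepsilon^\kappa$, which tends to zero with $\varepsilon$.

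Under Assumption 3(i), fix $i$ and put $x_k=-c_i(X_{k+1})/\lambda$. We show that $|y_k-x_k|>r^k$ for all large $k$.

Fix $\delta\in(0,1/2)$. Almost surely, for all large $k$, there is $t\in[(1-\delta)k,k]$ with $\tau_t=1$ for which $A_t$ occurs. We have $y_k=r^{k-t}y_t+w$, where $w$ takes at most $(\#D)^{\delta k}$ values. The inequality $|y_k-x_k|\le r^k$ then implies
$$|y_t-r^{t-k}(x_k-w)|\le r^t.$$
Given $\tau_t=1$, the variable $x_k$ is independent of $(y_t,A_t)$. By Lemma 3, the union of these events over $t$ and $w$ has probability at most
$$C(k+1)(\#D)^{\delta k}e^{-ck/2}.$$
This is summable for small $\delta$, so the claim follows from the Borel–Cantelli lemma.

Moreover, $\mathbb P(y_k=x_k)=0$, since otherwise equality would recur infinitely often. Hence $\inf_{k\ge0}r^{-k}|y_k-x_k|>0$ for each $i$, which gives (4). ∎

### 3.3 Construction of regeneration times

Call a stationary process $a$ *regenerative* if it extends to a stationary ergodic process $(a_n,R_n)$, with $R_n\in\{0,1\}$ and $\mathbb P(R_0=1)>0$, such that $(a_n,R_n)_{n\le0}$ and $(a_n,R_n)_{n\ge1}$ are independent given $R_0=1$.

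Times with $R_n=1$ are called *cuts*. Given $R$, the words $(a_{s+1},\dots,a_{s'})$ between consecutive cuts $s<s'$ are independent. The law $\mu_\ell$ of such a word depends only on its length $\ell$.

**Proposition 1.** *Under the hypotheses of Lemma 4, the process $a$ is regenerative.*

*Proof.* Keep each mark independently with probability $\delta$, and call the result $\tau'$. Assumption 2 still holds for $\tau'$.

Fix a cube $J$. Let $\varphi_k(z)$ be the solution of (2) at time $k$, started from $z$ at time $0$. Let $S_0$ be the event that, for every $k\ge1$, neither
$$G(\varphi_{k-1}(z),X_k)\quad\text{nor}\quad\tau_k'\mathbf 1_J(\varphi_k(z))$$
depends on $z\in J$. This event involves only $(X_k,\tau'_k)_{k\ge1}$. Let $S_n$ be its shift to time $n$, and put
$$R_n=\tau_n'\,\mathbf 1_J(\theta_n)\,\mathbf 1_{S_n}.$$

On $\{R_0=1\}$, the sequence $(a_n,R_n)_{n\ge1}$ can be computed from the future data and marks, starting from any fixed point of $J$.

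Now let $n<0$ and $\theta_n\in J$, still on $\{R_0=1\}$. Then $S_n$ holds if and only if its defining conditions hold at the times in $(n,0]$. Indeed, the condition at time $0$ places the whole image of $J$ inside $J$, and $S_0$ supplies the later conditions. So on $\{R_0=1\}$ the sequence $(a_n,R_n)_{n\le0}$ is a function of the past.

The event $\{R_0=1\}$ is the intersection of $\{\tau_0'=1\}$, a past event and a future event. Assumption 2 therefore gives the required independence.

It remains to choose $\delta$ and $J$ so that $\mathbb P(R_0=1)>0$. Fix $\varepsilon$ such that (4) and $\tau_0=1$ hold together with positive probability. Take a uniformly shifted grid of mesh $\varepsilon$, and let $J$ be the cell containing $\theta_0$.

Under (4), all points of $J$ produce the same digits, and $|\varphi_k(z)-\theta_k|\le\varepsilon r^k$. So $S_0$ can fail only if, for some $k\ge1$, we have $\tau_k'=1$ and $\theta_k$ is within $\varepsilon r^k$ of a grid hyperplane. Over the grid shift and the thinning, this has probability at most $2d\delta\sum_{k\ge1}r^k$, which is below one for small $\delta$.

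By Fubini's theorem, some deterministic shift and one of its countably many cells give $\mathbb P(R_0=1)>0$. ∎

## 4 Proofs of the main results: absolute continuity

By Proposition 1, Theorem 1(i) reduces to the following statement.

**Theorem 2.** *Let $a$ be any regenerative $D$-valued process. If $r\notin E$ and $h^->\chi$, then $Y_0=\sum_{k\ge0}r^ka_{-k}$ has an absolutely continuous law.*

### 4.1 Preliminary estimates

Let $\xi$ be a square-integrable random vector in $\mathbb R^k$, and let $Z$ be an independent standard Gaussian. Write $I(\xi;s)$ for the mutual information between $\xi$ and $\xi+sZ$. Put $K(\xi;s)=s^2\mathcal J(\xi+sZ)$, where $\mathcal J$ is the Fisher information matrix. We use four standard facts.

**(F1)** One has $K(\xi;s)=\mathrm{Id}-s^{-2}\,\mathbb E[\operatorname{Cov}(\xi\mid\xi+sZ)]$ and $0\le K\le\mathrm{Id}$. De Bruijn's identity gives
$$I(\xi;s)=\int_s^\infty\big(k-\operatorname{tr}K(\xi;u)\big)\,\frac{du}u.$$

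**(F2)** Adding an independent summand cannot increase $\mathcal J$. It therefore cannot increase $K$ or decrease $I$. Also, $K(\xi;s')\le(s'/s)^2K(\xi;s)$ for $s'\ge s$.

**(F3)** One has $I(\xi;s)=H(\lfloor\xi/s\rfloor)+O(1)$, with a constant depending only on $k$. Both sides change by $O(1)$ if $\xi$ is perturbed by $O(s)$, or if $s$ is changed by a bounded factor.

**(F4)** If $\eta_1,\dots,\eta_L$ are i.i.d. and independent of $\xi$, the Kaimanovich–Vershik inequality [14] gives
$$I(\xi+\eta_1+\dots+\eta_L;s)-I(\xi;s)\le L\big(I(\xi+\eta_1;s)-I(\xi;s)\big).$$

**Lemma 5.** *For all $\delta,\kappa>0$ there are $L$ and $\Lambda\ge1$ with the following property. If $\operatorname{tr}(\mathrm{Id}-K(\eta;u))\ge\delta$ and $\Sigma$ is a sum of $L$ independent copies of $\eta$, then the least eigenvalue of $K(\Sigma;\Lambda u)$ is at most $\kappa$.*

*Proof.* Scale to $u=1$. Fix $\varepsilon$ with $k\varepsilon^2/\delta<\kappa$, and take $\Lambda=\varepsilon\sqrt L$. Suppose that there is a counterexample $\eta$ for each large $L$. Along a subsequence, $\mathrm{Id}-K(\eta;1)$ converges to a matrix $A$ with $\operatorname{tr}A\ge\delta$.

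Condition on independent observations $O_i=\eta_i+Z_i$. The residuals
$$\eta_i-\mathbb E[\eta_i\mid O_i]=\mathbb E[Z_i\mid O_i]-Z_i$$
have uniformly bounded fourth moments. The average of their conditional covariances tends to $A$ in probability. By Lyapunov's central limit theorem, the conditional law of $L^{-1/2}(\Sigma-\mathbb E[\Sigma\mid O])$ converges weakly, in probability, to $N(0,A)$.

The map $K(\cdot\,;\varepsilon)$ is bounded and weakly continuous. Indeed, let $\phi$ be the density of $\varepsilon Z$ and $g=\mu*\phi$. Then
$$\|\nabla g\|_2^2/g\le\mu*(\|\nabla\phi\|_2^2/\phi).$$
The right side converges pointwise under weak convergence of $\mu$ and has constant integral, so generalized dominated convergence applies.

By (F1), conditioning increases $K$ on average. So $K(\Sigma;\Lambda)$ is bounded above by matrices converging to $\varepsilon^2(A+\varepsilon^2\mathrm{Id})^{-1}$. The least eigenvalue of this limit is at most $k\varepsilon^2/\delta<\kappa$, a contradiction. ∎

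### 4.2 Full dimension

Let $(a_n,\omega_n)$ be a finite-valued stationary ergodic process with $a_n\in D$. Suppose that $\omega_n$ records whether $n$ is a cut, that cuts have positive probability, and that the words between consecutive cuts are independent given $\omega=(\omega_n)_{n\in\mathbb Z}$.

Let $c(n)$ be the last cut not after $n$, and define
$$V_n=\sum_{j\le c(n)}r^{-j}a_j.$$
Given $\omega$, this process has independent increments. Moreover, $V_{n+1}=r^{-1}V_n\circ T$ and $|V_n|\le Br^{-n}$ for a constant $B\ge1$.

The *$s$-energy* of a measure $\mu$ is $\iint|x-y|^{-s}\mu(dx)\mu(dy)$.

**Proposition 2.** *Let $r\notin E$. Suppose there is $m$ such that, for $1\le k\le d$ and every subspace $M\subset(\mathbb R^d)^m$ of codimension at least $km$,*
$$H\big((a_1,\dots,a_m)\bmod M\ \big|\ \omega,(a_j)_{j>m}\big)\ge km\chi.\tag{5}$$
*Then, for almost every $\omega$ and every $s<d$, the conditional law of $V_0$ is a countable sum of measures with finite $s$-energy.*

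*Proof.* The quantities $I$ and $K$ are computed conditionally on $\omega$.

*Step 1: the dimension of a projection.* For a surjection $P:\mathbb R^d\to\mathbb R^k$, put $\xi_n=PV_n$ and $e_n=\mathbb E[I(\xi_n;1)]$. Stationarity gives $e_{n+l}=\mathbb E[I(\xi_n;r^l)]$.

By (F2), $K(\xi_n;u)$ decreases in $n$ to a limit satisfying
$$K_\infty(\omega,u)=K_\infty(T\omega,ru).$$
By (F1), the increments $e_{n+1}-e_n$ increase to a limit, which we write as $\chi\alpha(P)$. We have $\alpha(P)\le k$.

By (F2), the kernel $\mathcal N(\omega,u)$ of $K_\infty(\omega,u)$ increases with $u$. Hence
$$\mathcal N(\omega,u)=\mathcal N(T\omega,ru)\subset\mathcal N(T\omega,u).$$
The dimensions of the outer spaces have the same law, so equality holds almost surely. By ergodicity and monotonicity, this kernel is a deterministic subspace $\mathcal N$, independent of $u$.

We claim that $\alpha(\mathrm{Id})=d$. Suppose not, and choose $P$ of least rank $k$ with $\alpha:=\alpha(P)<k$. Steps 2–4 derive a contradiction.

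*Step 2: $\mathcal N=\{0\}$.* Let $\Pi$ be the orthogonal projection onto $\mathcal N$, put $\Pi^\perp=\mathrm{Id}-\Pi$, and fix $s=r^l$. Let $I_0,I_1,I_2$ be the mutual informations between $\xi_n$ and its perturbations by $Z$, by $\Pi Z+s\Pi^\perp Z$, and by $sZ$, respectively. De Bruijn's identity gives
$$I_2-I_1=\int_s^1\Big(\dim\mathcal N-u^2\operatorname{tr}\big[\Pi\,\mathcal J(\xi_n+u\Pi Z+s\Pi^\perp Z)\big]\Big)\frac{du}u.$$
The trace is at most $s^{-2}\operatorname{tr}[\Pi K(\xi_n;s)]$, which tends to zero. Hence $\mathbb E[I_2-I_1]\to l\chi\dim\mathcal N$ as $n\to\infty$.

The analogous formula and (F2) show that $I_1-I_0$ is nondecreasing in $n$. Its value at $n=0$ is at least $I(\Pi^\perp\xi_0;s)-C$. Letting $n\to\infty$, we obtain
$$l\chi\alpha\ge l\chi\dim\mathcal N+\mathbb E[I(\Pi^\perp\xi_0;r^l)]-C.$$
If $\mathcal N\ne\{0\}$, the minimality of $k$ makes the last expectation equal to $l\chi(k-\dim\mathcal N)+o(l)$. This gives $\alpha\ge k$, which is false.

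So $K_\infty$ is positive definite. For $r^{j+1}<u\le r^j$, (F2) gives $K(\xi_0;u)\ge r^2K_\infty(\omega,r^j)$, and the law of the right side does not depend on $j$. Hence, for every $\delta>0$, there is $\kappa>0$ with
$$\mathbb P\big(K(\xi_0;u)\ge2\kappa\,\mathrm{Id}\big)\ge1-\delta/2\qquad\text{for all }u>0.\tag{6}$$

*Step 3: the entropy of a finite sum at fine scales.* We show that, for each fixed integer $q\ge1$,
$$\mathbb E[I(\xi_n-\xi_0;r^{qn})]\le n\chi\alpha+o(n).\tag{7}$$

Put $s=r^{qn}$, $\eta=\xi_n-\xi_0$ and $z=\lfloor\eta\rfloor$. By (F3), $H(z\mid\omega)=e_n+O(1)$. Let $\eta^z$ have the law of $\eta$ given $(\omega,z)$.

The observation $\xi_n+sZ$ determines $z$ up to bounded conditional entropy. The chain rule therefore gives
$$\mathbb E\big[I(\xi_0+\eta^z;s)-I(\xi_0;s)\big]\le e_{(q+1)n}-e_n-e_{qn}+C=o(n).$$

Fix $\delta$, take $\kappa$ from (6), and take $L,\Lambda$ from Lemma 5. Let $\Sigma$ be a sum of $L$ conditionally independent copies of $\eta^z$. By (F1) and (F4),
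$$\mathbb E\int_s^\infty\operatorname{tr}\big[K(\xi_0;u)-K(\xi_0+\Sigma;u)\big]\frac{du}u=o(n).\tag{8}$$
The matrix in brackets is positive semidefinite.

Choose $u$ independently, with $\log u$ uniform on $[\log s,0]$. Suppose that $\operatorname{tr}(\mathrm{Id}-K(\eta^z;u))\ge\delta$ with probability at least $\delta$. By Lemma 5, (F2) and (6), the trace in (8) at scale $\Lambda u$ is then at least $\kappa$ with probability at least $\delta/2$. This contradicts (8) for large $n$.

Since $\delta$ is arbitrary and $I(\eta^z;1)\le C$, (F1) gives $\mathbb E[I(\eta^z;s)]=o(n)$. Adding $H(z\mid\omega)$ proves (7).

*Step 4: the arithmetic contradiction.* Consider the polynomials $Q\in\mathcal Q_n$ with $|PQ(r)|\le r^{qn}$. Their values at $r$ are bounded and lie within $Cr^{qn}$ of $\ker P$, which has dimension $d-k$. So every minor of order $d-k+1$ formed from them is $O(r^{qn})$ at $r$.

Since $r\notin E$, we can fix $q$ such that, for all large $n$, every such minor is divisible by $t^{dm}$.

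Let $\mathcal L$ be the submodule of $\mathbb R[[t]]^d$ generated by these polynomials. Its Smith normal form is
$$\mathcal L=\bigoplus_{i=1}^dt^{n_i}\,\mathbb R[[t]]\,f_i,\qquad n_1\le\dots\le n_d\le\infty,$$
where the $f_i$ form a basis of $\mathbb R[[t]]^d$ and $t^\infty=0$. The divisibility of the minors means that $n_1+\dots+n_{d-k+1}\ge dm$, so $n_{d-k+1}\ge m$. Therefore the reduction $M$ of $\mathcal L$ modulo $t^m$ has real codimension at least $km$. We identify a word $(w_1,\dots,w_m)$ with the polynomial $\sum_jt^{m-j}w_j$.

Let $n$ be a multiple of $m$. Let $\zeta$ be the sum of $r^{-j}a_j$ over the words lying entirely in $(0,n]$. Let the variable $\mathcal C$ consist of $\lfloor P\zeta/r^{qn}\rfloor$ and the remaining digits in $(0,n]$. These remaining digits number $o(n)$ on average. Since $P\zeta$ is a conditionally independent summand of $\xi_n-\xi_0$, (7) gives
$$H(\mathcal C\mid\omega)\le n\chi\alpha+o(n).\tag{9}$$

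Suppose that two sequences $a,\tilde a$ on $(0,n]$ give the same $\mathcal C$ for the same $\omega$. Then $Q=\sum_jt^{n-j}(a_j-\tilde a_j)$ satisfies $|PQ(r)|\le r^{(q+1)n}$. If the sequences also agree in their last $im$ positions, then $t^{-im}Q\in\mathcal L$. Their preceding segments of length $m$ are thus congruent modulo $M$.

So $\omega$, $\mathcal C$ and the later segments determine each segment modulo $M$. Apply the chain rule for mutual information, starting from the last segment, and use (5). This gives
$$H(\mathcal C\mid\omega)\ge\frac nm\cdot km\chi=nk\chi,$$
which contradicts (9). Hence $\alpha(\mathrm{Id})=d$.

*Step 5: from entropy to energy.* Fix $\varepsilon>0$ and integers $J,l$. Put
$$\psi(\omega)=I(V_0;r^{J+1})-I(V_0;r^J)\in[0,d\chi].$$
We have just shown that $\mathbb E[\psi]\to d\chi$ as $J\to\infty$.

Let $\mu_\omega$ be the conditional law of $V_0$. Put $s_j=2^{-lj}$, and let $\mathcal D_j$ be the dyadic cube of side $s_j$ containing $V_0$. Call a cube of side $s_{j+1}$ *heavy* if it carries more than a fraction $2^{-l(d-\varepsilon)}$ of the $\mu_\omega$-mass of its parent. Each parent has at most $2^{l(d-\varepsilon)}$ heavy children.

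Let $t_j$ be the least integer with $Br^{t_j}\le s_j$. Put $W_j=V_0-V_{-t_j}$ and $\mathcal G_j=\sigma(\omega,W_0,\dots,W_j)$. Let $B_j\in\mathcal G_{j+1}$ be the event that $W_{j+1}$ is within $s_{j+1}$ of a heavy child of a cube of side $s_j$ meeting $B(W_j,s_j)$. If $\mathcal D_{j+1}$ is heavy, then $B_j$ occurs.

Let $H_j$ be the entropy of the conditional law of $\mathcal D_{j+1}$ given $\mathcal G_j$. Given $\mathcal G_j$, this cube has at most $C2^{ld}$ possible values, and at most $C2^{l(d-\varepsilon)}$ on $B_j$. Thus
$$H_j\le C+\big(d-\varepsilon\,\mathbb P(B_j\mid\mathcal G_j)\big)\,l\log2.$$
On the other hand, the independence of increments and (F1)–(F3) give
$$H_j\ge I(V_{-t_j};r^{t_{j+1}})-C\ge\sum_{t_j\le i<t_{j+1}}\psi(T^{-i}\omega)-Jd\chi-C.$$
The constants $C$ do not depend on $J$ or $l$.

By Birkhoff's theorem and the strong law for bounded martingale differences, the upper frequency of the events $B_j$ is almost surely at most
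$$\frac{d-\mathbb E[\psi]/\chi}{\varepsilon}+\frac{C+Jd\chi}{\varepsilon l\log2}.$$
Choose $J$ and then $l$ to make this at most $\varepsilon$. Then, almost surely,
$$\mu_\omega(\mathcal D_j)\le s_j^{(d-\varepsilon)(1-2\varepsilon)}\qquad\text{for all large }j.$$

Split $\mu_\omega$ according to the index from which this bound holds. Each piece has finite $s$-energy for all $s<(d-\varepsilon)(1-2\varepsilon)$. As $\varepsilon$ is arbitrary, the proof is complete. ∎

### 4.3 Proof of the main theorems

**Proof of Theorem 2.** Independent thinning of the cuts preserves regeneration. We may therefore assume that $\rho=\mathbb P(R_0=1)$ satisfies
$$\Delta:=\operatorname{Ent}(\rho)+\rho\log(2d+1)<(h^--\chi)/2.$$

We first record two entropy bounds. For a subspace $M\subset(\mathbb R^d)^m$, put
$$M_j=\{x_j:\ x\in M,\ x_1=\dots=x_{j-1}=0\}.$$
Then $\sum_j\dim M_j=\dim M$. The class of $(a_1,\dots,a_m)$ modulo $M$, together with $a_1,\dots,a_{j-1}$, determines $a_j$ modulo $M_j$. The chain rule gives
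$$H\big((a_1,\dots,a_m)\bmod M\big)\ge\sum_jH(a_j\bmod M_j\mid a_1,\dots,a_{j-1})\ge h^-\operatorname{codim}M.\tag{10}$$

Next, for any jointly stationary finite-valued processes $(a',\omega)$, Pinsker's formula gives
$$H(a'_1,\dots,a'_m)-H\big(a'_1,\dots,a'_m\mid\omega,(a'_j)_{j>m}\big)\le m\,h(\omega)+o(m).\tag{11}$$
The same bound holds for the entropy lost by any function of $(a'_1,\dots,a'_m)$ under this conditioning.

Since $h(R)\le\Delta$, (10) and (11) verify (5) for $(a,R)$ with $m$ large. By Proposition 2, the law of $V_0$ given $R$ is not supported in a hyperplane.

For a word $w$ of length $\ell$, write $[w]=\sum_jr^{\ell-j}w_j$. It follows that there are lengths $\ell_i$ and words $w_i,w_i'$ in the support of $\mu_{\ell_i}$ such that the vectors
$$u_i=[w_i]-[w_i'],\qquad 1\le i\le d,$$
span $\mathbb R^d$.

Write each $\mu_\ell$ as a mixture. For every $i$ with $\ell_i=\ell$, a component of *type $i$* has small positive weight and is uniform on $\{w_i,w_i'\}$. The remainder has type $0$. Draw the types given the words, using independent randomness; this preserves ergodicity.

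Let $\omega_n$ record $R_n$ and, at a cut, the type of the word ending there. Let $a'$ be obtained from $a$ by replacing each word of type $i\ge1$ with $w_i'$.

The symbol consisting of $\omega_n$ and the choice between $w_i$ and $w_i'$ has entropy at most $\Delta$. Hence $h(\omega)\le\Delta$, and $m$ consecutive values of $a-a'$ have entropy at most $m\Delta+O(1)$. By (10) and (11), the left side of (5) for $(a',\omega)$ is at least
$$kmh^--2m\Delta-o(m),$$
uniformly in $M$. So Proposition 2 applies to the sum $V_0'$ built from $a'$.

Let $S_i$ be the set of $k\ge0$ such that a word of type $i$ ends at time $-k$. Given $\omega$,
$$Y_0=V_0'+W+(Y_0-V_0),\qquad W=\sum_{i=1}^du_i\sum_{k\in S_i}r^k\epsilon_k,$$
where the $\epsilon_k$ are independent fair bits. The three summands are conditionally independent.

Each $S_i$ is almost surely well spread, and $\max_i|\langle u_i,x\rangle|\ge c|x|$. By Lemma 2, the conditional law $\nu$ of $W$ satisfies $|\hat\nu(x)|\le C|x|^{-\sigma}$ for some $\sigma\in(0,d)$.

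Write the conditional law of $V_0'$ as a countable sum of measures $\mu$ with finite $(d-\sigma)$-energy. Each satisfies
$$\int|\hat\mu(x)|^2|x|^{-\sigma}\,dx<\infty,$$
so $\mu*\nu$ has an $L^2$ density. Thus $Y_0$ has a density given $\omega$, and hence unconditionally. ∎

**Proof of Theorem 1.** Part (i) follows from Proposition 1 and Theorem 2.

For (ii), choose $P$ of rank $k$ and $\varepsilon>0$ with $h(Pa)+\varepsilon<k\chi$. By the Shannon–McMillan theorem, with probability tending to one, $PY_0$ lies in a fixed union of $e^{n(h(Pa)+\varepsilon)}$ balls of radius $Cr^n$. The volume of this union tends to zero. So the law of $PY_0$ is singular, and therefore so is $\pi$. ∎

**Proof of Corollary 1.** Only the last assertion needs an argument. Take $\lambda=1$, $\gamma=(1-r)/2$, and i.i.d. data uniform on $[0,1]$. Divide $[0,1]$ into consecutive intervals of lengths $p_i(\theta)$, and put $G(\theta,x)=-d_i$ on the $i$-th interval. Hölder continuity gives Assumption 3(ii), and (3) gives the entropy. ∎

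**Proof of Corollary 2.** Call a stationary ergodic process $(\theta_n,g_n,X_n)$ a *relaxed solution* if:

- $g_n\in D^N$, and $\theta_n$ lies in the closure of $\{\theta:G(\theta,\cdot)=g_n\}$;
- $X_{n+1}$ is uniform and independent of the past;
- $\theta_{n+1}=r\theta_n-\lambda a_{n+1}$, where $a_{n+1}=g_n(X_{n+1})$.

Every ergodic invariant law gives a relaxed solution. A relaxed solution also always exists. Take a weak limit of time averages of the path law of (2), and then an ergodic component. Independence from the past persists in the components, because invariant events are almost surely measurable with respect to the past.

For a relaxed solution, $H(Pa_1\mid a_0,a_{-1},\dots)$ is at least the mean, over $g_0$, of the entropy of $Pg_0(X_1)$. We bound this entropy from below.

(i) Put $j=\dim\ker P$. By general position, the multiplicities $n_i$ of the values of $Pg_0$ satisfy $\sum_i(n_i-1)\le j$. The function $x\mapsto(x+1)\log(x+1)$ is convex and vanishes at zero. So the entropy is at least
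$$\log N-\frac{(j+1)\log(j+1)}N\ \ge\ \log N-\frac jd\cdot\frac{(d+1)\log(d+1)}N\ \ge\ \frac{d-j}d\log N.$$
Hence $h^-\ge(\log N)/d$.

(ii) Let $\theta^*$ minimize $U$. The mean of the entries of $g_0$ is a subgradient at $\theta_0$, and $2\gamma|\theta_0|\le\max_{x\in D}|x|$. Expanding the identity
$$\mathbb E\|\theta_1-\theta^*\|_2^2=\mathbb E\|\theta_0-\theta^*\|_2^2$$
and using strong convexity gives $\mathbb E\|\theta_0-\theta^*\|_2^2\le C\lambda$.

For small $\lambda$, therefore, the entries of $g_0$ affinely span $\mathbb R^d$ with probability at least $1/2$. On that event $Pg_0$ is not constant, so its entropy is at least $\operatorname{Ent}(1/N)$. Thus $h^-\ge\operatorname{Ent}(1/N)/(2d)$, which exceeds $\chi$ for small $\lambda$.

In both cases $h^->0$. By the Jordan–Rapaport theorem, each $\langle v_i,\theta_0\rangle$ has no atoms. So $\theta_0$ almost surely avoids the finitely many hyperplanes of discontinuity, and $g_0=G(\theta_0,\cdot)$. Every relaxed solution is thus a true solution, which proves existence.

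In case (i), (3) now gives $h(a)=\log N$, so $h^-=h^+=(\log N)/d$. Theorem 1 completes the proof. ∎

**Remark 3.** Theorem 2 applies to Gibbs measures of Hölder potentials on the full shift, which are regenerative [16]. It also applies to i.i.d. digits in any dimension. For these, $h^-=h^+=\inf_PH(Pa_0)/\operatorname{rank}P$, so the criterion is again sharp away from the critical value.

## 5 Applications

### 5.1 Quantile and VaR estimation with $L_2$ regularization

Let $G(\theta,x)=\mathbf 1_{\{x<\theta\}}-\bar q$ with $0<\bar q<1$. Assumption 3(i) holds and $D-D=\{0,\pm1\}$, so one set $E$ serves all levels and all data. The VaR recursion of [19] multiplies $G$ by a constant, which does not change $E$.

For i.i.d. data with an arbitrary law, (3) gives
$$h(a)=\int\operatorname{Ent}\big(\mathbb P(X_1<\theta)\big)\,\pi(d\theta).$$

As an example, take $\bar q=1/2$, $\gamma=1/4$, and data uniform on $[-1/(2\rho),1/(2\rho)]$ with $0<\rho\le1/2$. The chain moves from $\theta\in[-1,1]$ to $r\theta\mp(1-r)$ with probabilities $1/2\pm\rho\theta$. This is the place-dependent Bernoulli convolution of [1, 2].

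Stationarity gives $\mathbb E[\theta_0^2]=(1-r)/(1+r+4\rho r)$. Since $\operatorname{Ent}(p)\ge4p(1-p)\log2$,
$$h(a)\ge\big(1-4\rho^2\,\mathbb E[\theta_0^2]\big)\log2\ge\frac{4r}{1+3r}\log2.$$
The right side exceeds $\chi$ for $r\ge0.57$. So $\pi$ has a density for every $r\in[0.57,1)\setminus E$ and every $\rho$.

We now return to SGLD.

**Corollary 3.** *Let $G(\theta,x)=\mathbf 1_{\{x<\theta\}}-\bar q$. Let the data be i.i.d. with a bounded positive density, or a stationary Gaussian AR(1) process. Then (2) has a unique stationary solution. Let $\pi^{(\beta)}$ be the $\theta$-marginal of an invariant law of the chain $(\theta_n,X_n)$ in (1).*

*If $r\notin E$ and $h(a)>\chi$, then $\pi^{(\beta)}\to\pi$ in total variation as $\beta\to\infty$. For fixed $\gamma$, the inequality $h(a)>\chi$ holds for all small $\lambda$. If $h(a)<\chi$, then $\pi^{(\beta)}$ and $\pi$ are mutually singular for every $\beta$.*

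*Proof.* The interval $\Gamma=[-(1-\bar q)/(2\gamma),\ \bar q/(2\gamma)]$ is invariant under (2). Call a time *frozen* if all solutions started in $\Gamma$ at that time produce the same digits forever.

With positive probability, $X_1,\dots,X_m$ all lie above $\Gamma$, and then the first $m$ digits agree. The conditional density of the data is bounded, so a later disagreement has conditional probability at most $C\sum_{k\ge m}r^k$. For large $m$ this is below one.

By ergodicity, there are frozen times arbitrarily far in the past. Hence there is exactly one stationary solution. It is a function of the past data, and it satisfies Assumption 2. Moreover,
$$h(a)\ge\mathbb E\Big[\inf_{\theta\in\Gamma}\operatorname{Ent}\big(\mathbb P(X_1<\theta\mid X_0)\big)\Big]>0,$$
and this lower bound does not depend on $\lambda$.

Put $\sigma=\sqrt{2\lambda/\beta}$, $\mathcal Z_k=\sigma\sum_{j\ge0}r^jZ_{k-j}$ and $n=\lceil2\log(1/\sigma)/\chi\rceil$. Let $\theta^\beta$ be the stationary solution of (1) with marginal $\pi^{(\beta)}$. Start (2) at time $-2n$ from the point $\theta^\beta_{-2n}-\mathcal Z_{-2n}\in\Gamma$.

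This solution equals $\theta^\beta-\mathcal Z$ until their digits first disagree. A disagreement by time $0$ has probability $O(n\sigma)$. With probability tending to one, $[-2n,-n]$ also contains a frozen time. Therefore
$$|\theta_0^\beta-\mathcal Z_0-\theta_0|\le Cr^n\le C\sigma^2$$
with probability tending to one.

Both $\theta_0^\beta$ and $\theta_0+\mathcal Z_0$ equal $\sigma Z_0$ plus a variable independent of $Z_0$. So the total variation distance between their laws tends to zero. The second law is $\pi*N(0,\sigma^2/(1-r^2))$, which converges to $\pi$ in total variation when $\pi$ has a density.

Since $\pi^{(\beta)}$ always has a density, Corollary 1 gives both conclusions. ∎

### 5.2 Quantile regression and portfolio CVaR

For quantile regression on a sample $(z_i,y_i)_{i\le N}$,
$$G(\theta,i)=\big(\mathbf 1_{\{y_i<\langle z_i,\theta\rangle\}}-\bar q\big)z_i.$$
The scalar factors are nonzero and form finitely many patterns. So, when $N\ge d+1$, Corollary 2(i) applies to Lebesgue-almost every design $(z_i)$ and to all responses $(y_i)$.

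Outside a set of step sizes of dimension zero, the ergodic invariant laws have densities if
$$2\gamma\lambda<1-N^{-1/d}.$$
They are singular if $1-N^{-1/d}<2\gamma\lambda<1$.

For portfolio CVaR on $N$ scenarios, allow short positions and eliminate the budget constraint. The loss in scenario $i$ is then $y_i+\langle z_i,w\rangle$ with $w\in\mathbb R^{d-1}$. With $\theta=(\eta,w)$,
$$f(\theta,i)=\eta+\frac{(y_i+\langle z_i,w\rangle-\eta)_+}{1-\bar q}.$$

Suppose that, at the minimizer of $U$, one scenario has loss strictly below $\eta$, and $d$ scenarios with affinely independent $z_i$ have losses strictly above it. Near the minimizer, $G$ then takes $d+1$ affinely independent values. Corollary 2(ii) gives an invariant density for all small $\lambda$ with $r\notin E$.

The softmax parametrization in [19] is not covered, because its gradient takes infinitely many values.

## A Appendix

### A.1 Proof of Lemma 1

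Fix $0<\rho<\rho'<1$. The closure of $\bigcup_n\mathcal F_n$ is a compact family of holomorphic functions on the unit disc, and it does not contain zero.

By Hurwitz's theorem and compactness, there are $k,c>0$ with the following property. Each member $f$ has at most $k$ zeros $z_i$ of modulus at most $\rho'$, counted with multiplicity, and
$$|f(r)|\ge c\prod_i|r-z_i|,\qquad r\in[0,\rho].$$
Thus $\{r\in[0,\rho]:|f(r)|\le e^{-qn}\}$ is covered, for large $n$, by $k$ intervals of length $O(e^{-qn/k})$.

The points that belong to such a set for infinitely many $n$, with $f\in\mathcal F_n$, form a set of dimension at most $k(\log C)/q$. Let $q\to\infty$, and then take a countable union over $\rho\uparrow1$. ∎

### A.2 Proof of Lemma 2

By taking a countable union, it suffices to treat $r\in[\rho,1-\rho]$. For $M\ge2$, put
$$A=40M\rho^{-2M},\qquad c_M=1/(4A).$$

For $u\ge1$, let $N$ be determined by $1\le ur^{MN}<r^{-M}$, and put $x_k=ur^k$. Consider the windows $[jM,(j+1)M)$, $0\le j<N$. Call a window *resonant* if it contains two indices $k$ at which $x_k$ is within $c_M$ of an integer.

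Let $E(M,\delta)$ be the set of $r$ for which, for infinitely many $N$, some corresponding $u$ has at most $\delta N$ nonresonant windows.

In each window choose two indices $k<k'$: a resonant pair if there is one, and the first two indices otherwise. The *record* of the window consists of these indices, the integers $n,n'$ nearest to $x_k,x_{k'}$, and whether the window is resonant.

Suppose that $(u,r)$ and $(\tilde u,\tilde r)$ have the same record in a window. Put $\varepsilon=c_M$ if that window is resonant, and $\varepsilon=1/2$ otherwise. The affine function $l\mapsto\log x_l-\log\tilde x_l$ has modulus at most $4\varepsilon/n'$ at $k$ and at $k'$. On the preceding window, its modulus is therefore at most $20M\varepsilon/n'$. There we also have $x_l,\tilde x_l\le2\rho^{-2M}n'$. Hence
$$|x_l-\tilde x_l|\le A\varepsilon$$
on the preceding window.

Now count the sequences of records, starting with window $N-1$, which has boundedly many possible records. In each further window, the indices and the resonance status allow at most $2M^2$ choices. The two integers allow at most $A^2$ choices, and only one choice if both adjacent windows are resonant. With at most $\delta N$ nonresonant windows, there are at most
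$$C_M(2M^2)^NA^{4\delta N}$$
sequences.

The record of window $0$ determines $\log r$ to within $C(1-\rho)^{M(N-1)}$. Therefore
$$\dim_{\rm H}E(M,\delta)\le\frac{\log(2M^2)+4\delta\log A}{M\log(1/(1-\rho))}.$$
As $M\to\infty$, the right side tends to $C_\rho\delta$. So the set
$$E_0=\bigcap_{\delta>0}\ \bigcup_{M_0}\ \bigcap_{M\ge M_0}E(M,\delta)$$
has dimension zero.

Let $r\notin E_0$ and let $S$ be well spread. There is $\delta>0$ such that $r\notin E(M,\delta)$ for arbitrarily large $M$. Choose such an $M$ for which the windows containing at most one point of $S$ have upper density below $\delta/2$.

For all large $u$, at least $\delta N/2$ windows are nonresonant and contain two points of $S$. Each of them contributes a factor of at most $\cos(\pi c_M)$ to the product. Since $N\ge(\log u)/(M\chi)-1$, the product decays like a power of $u$. ∎
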